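\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\def\A{{\mathbf A}} \def\B{{\mathbf B}} \def\X{{\mathbf X}}
\def\W{{\mathbf W}} \def\V{{\mathbf V}} \def\I{{\mathbf I}}
\def\G{{\mathbf G}} \def\HH{{\mathbf H}} \def\Q{{\mathbf Q}}
\def\Y{{\mathbf Y}} \def\Z{{\mathbf Z}} \def\OO{{\mathbf O}}
\def\UU{{\mathbf U}} \def\Res{{\mathbf R}} \def\Pj{{\boldsymbol\Pi}}
\def\y{{\mathbf y}} \def\vv{{\mathbf v}} \def\ab{\bar{\mathbf a}}
\def\Wt{\tilde{\mathbf W}}
\def\T{{\mathcal T}} \def\cS{{\mathcal S}} \def\J{{\mathcal J}}
\def\F{{\mathcal F}} \def\E{{\mathbb E}} \def\R{{\mathbb R}}
\allowdisplaybreaks

\begin{document}
\title{Fusion of Arbitrary Support Estimates for Multiple Measurement Vectors at the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
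\maketitle

\begin{abstract}
A fusion rule has to pick out the true atoms from the union of the support-sets returned by several sparse reconstruction algorithms. These algorithms see the data, so their false atoms may imitate the signal. We ask how many Gaussian measurements make fusion succeed whatever the participating algorithms do. We propose a polynomial-time rule which removes false atoms in groups by minimizing a submodular log-determinant. For an arbitrary signal matrix, we give a sufficient condition for its success and a necessary condition, of the same form, for the success of any rule. For $K$-sparse Gaussian or Rademacher signals of dimension $N$, with $L$ measurement vectors and signal-to-noise ratio $s$, the two conditions meet at $2K\log N/(L\log s)$ measurements in a low-noise, large-$N$ regime. In the same regime, least-squares fusion needs at least $L$ times as many measurements, even when one of two participants is exactly right.
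\end{abstract}

\section{Introduction}
In the Multiple Measurement Vector (MMV) problem, a matrix $\X\in\R^{N\times L}$ with $K$ non-zero rows is observed through
\begin{align}\label{model}
\B=\A\X+\W,
\end{align}
where $\A\in\R^{M\times N}$ is known and $\W\in\R^{M\times L}$ is noise. Deepa, Ambat and Hari \cite{DAH}, extending \cite{FACS}, proposed to run several reconstruction algorithms and to fuse their outputs. Their scheme, MMV-FACS, solves a Least-Squares (LS) problem on the union $\Gamma$ of the estimated support-sets and keeps the $K$ largest rows of the solution.

Two kinds of guarantee are given in \cite{DAH}. The first holds for every $\Gamma$, but it uses the Restricted Isometry Property (RIP), which costs of the order of $K\log(N/K)$ measurements for all $L$. The second concerns the event that all true atoms in $\Gamma$ are picked. It improves with $L$, but its proof holds $\Gamma$ fixed, whereas in fusion $\Gamma$ is computed from the data. This leads to our question. \emph{How much of the benefit of multiple measurement vectors can a fusion rule deliver when nothing is assumed about how the false atoms were chosen?}

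Other methods for cleaning a support estimate do not settle this. The guarantees for backward elimination \cite{CB,AG} depend on the smallest singular value of the candidate columns, and those for the error-correction scheme of \cite{MT} use RIP. The closest method is the support filter of Kim, Lee and Ye \cite{KLY}, which tests one atom at a time. Its noisy guarantee is a sufficient condition on the perturbation of the signal subspace, for a list of $K$ atoms. Without a list, the multivariate group Lasso needs at least about $2(K/L)\log N$ measurements \cite{OWJ}. The information-theoretic limit for fixed $K$ and $L$ was found by Jin and Rao \cite{JR}. It is given by the capacity region of a multiple access channel, and they attain it by exhaustive search. A search of this kind takes time exponential in $K$ even when it is confined to $\Gamma$.

In this paper, we show that the search inside $\Gamma$ can be replaced by submodular minimization. We call the resulting scheme \emph{Log-Determinant Fusion} (LDF). Theorem~\ref{main}, our main result, gives a condition under which LDF returns exactly the true atoms of $\Gamma$, simultaneously for all unions and without RIP. Theorem~\ref{conv} is a converse for all fusion rules. Proposition~\ref{ls} shows that MMV-FACS draws no comparable benefit from the rank of $\X$. Theorem~\ref{avg} combines these results into a sharp threshold for the two signal ensembles simulated in \cite{DAH}.

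\subsection*{Notations:}
$\A_\cS$ consists of the columns of $\A$ indexed by $\cS$, while $\X_\J$ and $\V_\J$ consist of the rows indexed by $\J$. A principal sub-matrix is written $\HH[\J]$, and an empty determinant equals $1$. For a positive semidefinite $\Y$, the matrix $\I\vee\Y$ is obtained by raising to $1$ every eigenvalue of $\Y$ below $1$. By Weyl's inequality, $\det(\I\vee\Y)$ is monotone in the semidefinite order $\succeq$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Problem Formulation}
The entries of $\A$ are i.i.d.\ $\mathcal N(0,1/M)$ and independent of $(\X,\W)$. The noise has rank $L$. We call it \emph{white of level $\sigma$} if its entries are i.i.d.\ $\mathcal N(0,\sigma^2/M)$, independently of $\X$. Let $\T$ be the support-set of $\X$, with $|\T|=K$.

The participants return sets $\hat\T_1,\dots,\hat\T_P$ of size at most $K$, which may depend in any way on $\A$, $\X$ and $\W$. Fix integers $R\ge K$ and $m\ge0$. The union $\Gamma=\bigcup_i\hat\T_i$ is \emph{admissible} if
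\[
|\Gamma|\le R\qquad\text{and}\qquad|\T\setminus\Gamma|\le m.
\]
The missed atoms act as additional noise:
\begin{align}\label{reduced}
\B=\A_\Gamma\X_\Gamma+\Wt,\qquad \Wt=\W+\A_{\T\setminus\Gamma}\X_{\T\setminus\Gamma}.
\end{align}
A \emph{fusion rule} is a possibly randomized function of $(\hat\T_1,\dots,\hat\T_P,\A_\Gamma,\B)$. It \emph{succeeds} if it returns $\T\cap\Gamma$.

For a positive definite $L\times L$ matrix $\Q$, we measure the strength of the true atoms in $\Gamma$ by
\begin{align}\label{rate}
C(\Gamma,\Q)=\min_{\emptyset\ne\J\subseteq\T\cap\Gamma}\ \frac1{|\J|}\log\det\left(\I\vee\X_\J\Q^{-1}\X_\J^T\right),
\end{align}
where an empty minimum is $+\infty$.

\section{Log-Determinant Fusion}
Let $\delta\in(0,1)$ be the permitted failure probability. LDF requires $M>R+2L$ and uses the constants
\begin{align}\label{const}
D=M-R-2L,\qquad c=\frac{30M^2}{D^2},\qquad
r=\frac{2\log(4\nu N/\delta)+L\log(M/L)}{D},
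\end{align}
where $\nu=(K+1)^m$ bounds the number of possible missed sets. For a set $\cS$ of atoms, form the Gram matrix, the LS solution and the residual,
\[
\G=\A_\cS^T\A_\cS,\qquad \V=\A_\cS^\dagger\B,\qquad \Res_\cS=\B-\A_\cS\V,
\]
with $\Res_\emptyset=\B$. Define
\begin{align}\label{H}
\HH_\cS=\left(\I\vee c^{-1}\G^{-1}\right)+c^{-1}\V\left(\Res_\cS^T\Res_\cS\right)^{-1}\V^T.
\end{align}
LDF repeatedly discards a group of atoms whose principal minor in $\HH_\cS$ is small for the size of the group. The steps are listed in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Log-Determinant Fusion (LDF)}\label{alg}
{\bf Inputs:} $\A_\Gamma$, $\B$, $c$ and $r$.\\
{\bf Initialization:} $\cS=\Gamma$.
\begin{algorithmic}[1]
\Repeat
\State Find a set $\J\subseteq\cS$ minimizing $\varphi(\J)=\log\det\HH_\cS[\J]-r|\J|$;
\State $\cS\gets\cS\setminus\J$;
\Until{$\J=\emptyset$ or $\cS=\emptyset$}
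\end{algorithmic}
{\bf Outputs:} $\hat\T=\cS$, and $\hat\X$ equal to $\A_\cS^\dagger\B$ on $\cS$ and zero elsewhere.
\end{algorithm}

Almost surely $[\A_\cS,\B]$ has full column rank whenever $|\cS|\le R$, so \eqref{H} is well defined. Indeed, its minors are polynomials in $\A$, and the rank is full at $\A=\epsilon\A'$ if $[\A'_\cS,\W]$ has full column rank and $\epsilon>0$ is small.

The function $\varphi$ is submodular by Koteljanskii's inequality \cite[Sec.~7.8]{HJ}. A submodular function can be minimized with polynomially many evaluations and arithmetic operations \cite{Sch}. There are at most $R$ rounds, so LDF runs in polynomial time in exact real arithmetic. It uses no knowledge of the signal amplitudes or of the noise covariance.

\subsection*{Remark:}
Without the operation $\I\vee$, the diagonal entries of $c\HH_\cS$ would be the reciprocals of the support-filter scores of \cite{KLY}. The two changes made here are the use of all principal minors and the flattening of the spectrum of $\G^{-1}$, after which only its exceptionally large eigenvalues contribute. Related ideas are the polymatroid structure of multiple access capacity regions \cite{TH}, the use of submodular minimization in robust subspace recovery \cite{HM}, and the separate treatment of a few small eigenvalues in sparse regression \cite{KKMR}.

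\section{Theoretical Studies of LDF}
We need three lemmas. In each, $\cS=\T_1\cup\F$ with $\T_1\subseteq\T$, $\F\cap\T=\emptyset$ and $1\le|\cS|\le R$, and $\Wt=\B-\A_{\T_1}\X_{\T_1}$. The first says that true atoms enlarge a minor, whichever false atoms it already contains.

\begin{lem}\label{true}
For all $\J\subseteq\T_1$ and $\J'\subseteq\F$,
\[
\frac{\det\HH_\cS[\J\cup\J']}{\det\HH_\cS[\J']}\ge\det\left(\I\vee\X_\J(c\Wt^T\Wt)^{-1}\X_\J^T\right).
\]
\end{lem}

The other two control the minor formed by all the false atoms together.

\begin{lem}\label{false}
We have $\det\HH_\cS[\F]\le\Delta/\Lambda$, where
\[
\Delta=\det\left(\I\vee c^{-1}\G^{-1}\right),\qquad
\Lambda=\frac{\det(\Res_\cS^T\Res_\cS)}{\det(\Res_{\T_1}^T\Res_{\T_1})}.
\]
\end{lem}

\begin{lem}\label{moment}
For fixed $\X$, $\W$, $\T_1$ and $\F\neq\emptyset$, we have $\E(\Delta/\Lambda)^{D/2}\le2(M/L)^{L|\F|/2}$.
\end{lem}

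\noindent The three lemmas are proved in Appendices~\ref{apA}--\ref{apC}.

\subsection{Performance Analysis for Arbitrary Signals and Participants}
\begin{thm}\label{main}
Fix $\X$ and a noise matrix $\W$ of rank $L$, and let $M>R+2L$. With probability at least $1-\delta$ over $\A$, LDF returns $\T\cap\Gamma$ for every admissible $\Gamma$ which satisfies
\begin{align}\label{suff}
C\left(\Gamma,\,c\Wt^T\Wt\right)>r.
\end{align}
In particular, if such a $\Gamma$ contains $\T$, then $\hat\X$ equals the oracle LS estimate.
\end{thm}

\begin{proof}
Fix $\T_1$ and a set $\F$ of $f\ge1$ false atoms with $|\T_1|+f\le R$. By Lemmas~\ref{false} and \ref{moment} and Markov's inequality,
\[
\Pr\left(\log\det\HH_{\T_1\cup\F}[\F]\ge rf\right)\le2(M/L)^{Lf/2}e^{-Drf/2}=2\left(\frac{\delta}{4\nu N}\right)^f.
\]
There are at most $\nu$ sets $\T_1$ with $|\T\setminus\T_1|\le m$, and at most $N^f/f!$ sets $\F$ of size $f$. These probabilities therefore sum to at most $2\nu(e^{\delta/(4\nu)}-1)\le\delta$. We work on the event that, for all these pairs,
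\begin{align}\label{event}
\log\det\HH_{\T_1\cup\F}[\F]<r|\F|.
\end{align}

Let $\Gamma$ be admissible and satisfy \eqref{suff}, and put $\T_1=\T\cap\Gamma$. Suppose that a round starts from $\cS=\T_1\cup\F$, as the first round does. If $\J\subseteq\cS$ meets $\T$, then Lemma~\ref{true} and \eqref{suff} give
\[
\varphi(\J)-\varphi(\J\setminus\T)\ge|\J\cap\T|\left(C(\Gamma,c\Wt^T\Wt)-r\right)>0.
\]
Hence no minimizer contains a true atom, and the next round starts from a set of the same form. If $\F\ne\emptyset$, then \eqref{event} gives $\varphi(\F)<0=\varphi(\emptyset)$, so at least one false atom is removed. If $\F=\emptyset$, the only minimizer is $\emptyset$. Thus the algorithm stops exactly at $\T_1$.
\end{proof}

Condition \eqref{suff} does not involve the false atoms. For white noise it can also be freed of $\A$ and $\W$. The Gaussian matrix $[\W/\sigma,\A_\T]$ has at most $M$ columns, so its operator norm is at most $3$ with probability at least $1-2e^{-M/2}$ \cite[Cor.~5.35]{Ver}. On that event, for every $\Gamma$,
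\begin{align}\label{Q}
\Wt^T\Wt\preceq9\Q_\Gamma,\qquad\text{where}\quad \Q_\Gamma=\sigma^2\I+\X_{\T\setminus\Gamma}^T\X_{\T\setminus\Gamma},
\end{align}
and so $C(\Gamma,9c\Q_\Gamma)>r$ implies \eqref{suff}.

\subsection{A Limit for All Fusion Rules}
Fix the values of the $K$ non-zero rows and place them at distinct, uniformly random positions. Designate in advance two disjoint groups of these rows. Let $\T_0$ and $\J$ be their positions, with $|\T_0|\le m$ and $|\J|=k\ge1$. Put
\[
\Q=\sigma^2\I+\X_{\T_0}^T\X_{\T_0},\qquad h=k\log\frac{N-K}{R}.
\]

\begin{thm}\label{conv}
Let the noise be white of level $\sigma$, and let $PK\le R<N-K$ and $0<\eta<1$. Assume that
\begin{align}\label{nec}
\frac M2\log\det\left(\I+\X_\J\Q^{-1}\X_\J^T\right)\le(1-\eta)h,
\end{align}
and put $\epsilon=8/(\eta^2h)+e^{-\eta h/2}$. Then the following hold.
\begin{enumerate}
\item There are $P$ participants, with an admissible union and $\T\setminus\Gamma=\T_0$, for which every fusion rule succeeds with probability at most $1/P+P\epsilon/2$.
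\item If $\T_0=\emptyset$, a list of at most $R$ atoms computed from $(\A,\B)$ contains $\T$ with probability at most $\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
We apply the usual information-density converse to the channel of \cite{JR}. Condition on the positions of the rows outside $\J$, and on the columns of $\A$ in $\T'=\T\setminus(\T_0\cup\J)$. Let $\Omega$ be the set of the $N-K+k$ positions still available for $\J$. Then
\[
\B'=\B-\A_{\T'}\X_{\T'}=\A_\J\X_\J+\Z,
\]
where $\Z$ has i.i.d.\ $\mathcal N(0,\Q/M)$ rows and is independent of $\A_\Omega$ and of the placement. Let $\mathcal D$ consist of the conditioning data, $\A_\Omega$ and $\B'$.

Consider a reference law under which $\B'$ is independent of everything else and has i.i.d.\ $\mathcal N(0,(\Q+\X_\J^T\X_\J)/M)$ rows. Let $\iota$ be the log-likelihood ratio of the true law to this law, and let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $\Q^{-1}\X_\J^T\X_\J$. Diagonalize the two covariances simultaneously. Under the true law, $\iota$ is then a sum of independent terms, $M$ for each $i$, of the form
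\[
\tfrac12\log(1+\lambda_i)+\tfrac12(u^2-z^2),
\]
where $u$ and $z$ are standard normal with correlation $(1+\lambda_i)^{-1/2}$. Such a term has variance $\lambda_i/(1+\lambda_i)\le\log(1+\lambda_i)$. Hence $\E\iota\le(1-\eta)h$ and $\operatorname{Var}\iota\le2h$.

Let $\mathcal L$ be a possibly randomized list of at most $R$ atoms computed from $\mathcal D$. Under the reference law it contains $\J$ with probability at most $(R/(N-K))^k=e^{-h}$. Under the true law, Chebyshev's inequality therefore gives
\begin{align}\label{list}
\Pr(\J\subseteq\mathcal L)\le\Pr\left(\iota>(1-\eta/2)h\right)+e^{(1-\eta/2)h}e^{-h}\le\epsilon.
\end{align}
This proves 2), since $\mathcal D$ determines $(\A,\B)$ when $\T_0=\emptyset$.

For 1), draw $P-1$ independent samples from the law of $\J$ given $\mathcal D$, and insert $\J$ among them at a uniformly random place $\omega$. The resulting sets $\J_1,\dots,\J_P$ are i.i.d.\ given $\mathcal D$, and $\omega$ is independent of $(\mathcal D,\J_1,\dots,\J_P)$. Put $\hat\T_i=\T'\cup\J_i$. The output of a fusion rule is a function of $(\mathcal D,\J_1,\dots,\J_P)$ and its own randomness, and success means that it equals $\hat\T_\omega$. The number of $i$ for which it equals $\hat\T_i$ is at most one plus the number of pairs $i<j$ with $\J_i=\J_j$. By \eqref{list}, each pair coincides with probability at most $\epsilon$. The success probability is thus at most $(1+\binom P2\epsilon)/P$.
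\end{proof}

To compare the two theorems, let $M\ge2(R+2L)$, so that $9c\le1080$. Since $1+\lambda\le e^7\max(1,\lambda/1080)$, the sufficient condition $C(\Gamma,9c\Q_\Gamma)>r$ holds as soon as
\[
\log\det\left(\I+\X_\J\Q_\Gamma^{-1}\X_\J^T\right)-7\min(|\J|,L)>r|\J|\qquad\text{for all }\emptyset\ne\J\subseteq\T\cap\Gamma.
\]
Suppose that $R+L=o(M)$ and $L\log M+\log(\nu/\delta)=o(\log N)$. Then both $r$ and $2h/(kM)$ are $(2+o(1))(\log N)/M$. In this range, for every signal matrix, the sufficient and the necessary constraints agree up to a factor $1+o(1)$ and an additive $7$ nats per measurement vector.

\subsection{Least-Squares Fusion}
The next result shows that the rank of $\X$ does not protect MMV-FACS. Its hypothesis involves the signal values only through the weakest row.

\begin{prop}\label{ls}
Let the noise be white of level $\sigma$, and let $\rho\sigma$ be the smallest norm of a non-zero row of $\X$. Suppose that $K$, $N/K$, $M/K$ and $\rho$ tend to infinity, that $L\le M$, and that for a fixed $\eta\in(0,1)$,
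\begin{align}\label{lscond}
M\log\rho^2\le(2-\eta)K\log(N/K).
\end{align}
Then w.h.p.\ there is a set $\F$ of $K$ false atoms such that MMV-FACS, given $\hat\T_1=\T$ and $\hat\T_2=\F$, does not return $\T$.
\end{prop}

\begin{proof}
Condition on $\A_\T$, and let a bar denote projection onto the orthogonal complement $\mathcal E$ of its range. Fix a false atom $j_0$ with column $\mathbf a$, and let $\mathbf w$ be the first column of $\W$. Put $t=2\rho\sigma$ and $\y=\bar{\mathbf w}-t\ab$. From the other false atoms form $K-1$ disjoint blocks of size $b=\lfloor(N-K-1)/(K-1)\rfloor$. From each block in turn, choose the atom whose projected column most reduces the LS residual of $\y$. Let $\F$ consist of these atoms and $j_0$.

Given the earlier steps, the candidates of a block multiply the squared residual by independent $\mathrm{Beta}(a,1/2)$ factors. Here $2a+1$ is the dimension of the remaining space, so $1\le a\le M/2$. Write such a factor as $e^{-u/(2a)}$. Then $u$ has density
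\[
\frac{e^{-u/2}(1-e^{-u/(2a)})^{-1/2}}{2a\,\mathrm B(a,1/2)}\ge\frac{e^{-u/2}}{2\sqrt{\pi u}},
\]
where we used $1-e^{-x}\le x$ and the bound $\mathrm B(a,1/2)\le\sqrt{2\pi/a}$ on the beta function, which follows from \eqref{gamma} in Appendix~\ref{apC}. Thus the largest of the $b$ values of $u$ exceeds $(2-\eta/4)\log b$ with probability $1-o(1)$, uniformly over the steps. By Markov's inequality, w.h.p.\ this happens in all but $o(K)$ steps.

Let $\Pj$ project onto the orthogonal complement in $\mathcal E$ of the $K-1$ chosen projected columns. By \eqref{lscond}, w.h.p.,
\[
\|\Pj\y\|^2\le\|\y\|^2\exp\left(-\frac{(2-\eta/2)K\log(N/K)}{M}\right)\le\|\y\|^2\rho^{-2-\eta/2}=o(\sigma^2).
\]
Write $\ab=-t\y/(\sigma^2+t^2)+\mathbf g$. The vector $\mathbf g$ is isotropic Gaussian in $\mathcal E$, with variance $\sigma^2/(M(\sigma^2+t^2))$ per coordinate, and is independent of $(\y,\Pj)$. Since $\Pj$ has rank $M-2K+1$, we get $\|\Pj\ab\|=(1+o(1))\sigma/t$ w.h.p. In the LS solution $\V$ on $\T\cup\F$, the first entry of row $j_0$ is therefore
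\[
\frac{\langle\Pj\ab,\Pj\bar{\mathbf w}\rangle}{\|\Pj\ab\|^2}=t+\frac{\langle\Pj\ab,\Pj\y\rangle}{\|\Pj\ab\|^2}=(1+o(1))t.
\]
So the largest norm $v$ of a false row of $\V$ is at least $(2-o(1))\rho\sigma$.

On the true rows, $\V_\T=\X_\T+\A_\T^\dagger(\W-\A_\F\V_\F)$. Both $\F$ and $\V_\F$ depend only on components in $\mathcal E$, which are independent of the components in the range of $\A_\T$. Given the former, the weakest true row $j$ satisfies
\[
\E\|\V_{\{j\}}-\X_{\{j\}}\|^2=\left((\A_\T^T\A_\T)^{-1}\right)_{jj}\frac{L\sigma^2+\|\V_\F\|_F^2}{M}.
\]
W.h.p.\ the right side is at most $2(\sigma^2+Kv^2/M)=o(v^2)$. Hence w.h.p.\ $\|\V_{\{j\}}\|\le\rho\sigma+o(v)<v$, and a false row outranks a true one.
\end{proof}

\subsection{Average Case Analysis}
Let $K\to\infty$, fix $P\ge2$, and put $R=PK$. The support-set is uniformly random, and the noise is white with $\sigma^2=o(L)$. The non-zero entries of $\X$ are i.i.d.\ and follow one of two models.
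\begin{itemize}
\item \emph{Gaussian}: the entries are $\mathcal N(0,1)$, with $L\le K/2$ and $(m+1)\log K=o(L)$.
\item \emph{Rademacher}: the entries are uniform on $\{-1,1\}$, with $1\le L=o(K)$ and $m=0$.
\end{itemize}
The signal-to-measurement-noise ratio is $s=K/\sigma^2$. Define
\[
M^\star=\frac{2K\log N}{L\log s}.
\]

\begin{thm}\label{avg}
Fix $\eta\in(0,1)$ and consider either model. In 2) and 3), assume also that $M^\star/K\to\infty$.
\begin{enumerate}
\item If $M\ge(1+\eta)(M^\star+R+2K)$, then w.h.p.\ LDF with $\delta=1/\log K$ returns $\T\cap\Gamma$ for every admissible $\Gamma$.
\item If $M\le(1-\eta)M^\star$, there are participants with $\T\subseteq\Gamma$ for which no fusion rule succeeds with probability above $1/P+o(1)$. Moreover, participants which use only $(\A,\B)$ achieve $\T\subseteq\Gamma$ with probability $o(1)$.
\item If $M^\star\le M\le(1-\eta)LM^\star$, then w.h.p.\ MMV-FACS fails for some pair of participants, one of which returns $\T$.
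\end{enumerate}
\end{thm}

\begin{proof}
We have $s\to\infty$. For large $K$, we also have $s\ge K/L$ and $L\log s\ge L\log(K/L)\ge\log K$.

1) We first bound $r$ from above. Since $\log(4\nu/\delta)=o(L\log s)$ and $\log(M/L)\le M/K+\log s$,
\[
\frac{K}{L\log s}\,Dr\le M^\star+K+o(M).
\]
On the other hand, $2L\le K$ gives $D\ge M^\star+K+\eta M/(1+\eta)$. Hence $c$ is bounded and
\begin{align}\label{rup}
r\le\left(\frac1{1+\eta}+o(1)\right)\frac LK\log s.
\end{align}

Next we bound $C(\Gamma,9c\Q_\Gamma)$ from below. Let the columns of $\OO$ be an orthonormal basis of the kernel of $\X_{\T\setminus\Gamma}$, with $\OO=\I$ if no atom is missed. Put $\Y=\X_{\T\cap\Gamma}\OO$, and let $\Pj$ project onto the range of $\Y$. We claim that w.h.p., uniformly over the missed set,
\begin{align}\label{lev}
\lambda_{\min}(\Y^T\Y)\ge K/100,\qquad \min_j\Pj_{jj}\ge(1-o(1))L/K.
\end{align}
In the Rademacher model, all eigenvalues of $\Y^T\Y$ are $(1+o(1))K$ \cite[Thm.~5.39]{Ver} and every row has squared norm $L$. This gives \eqref{lev}. In the Gaussian model, fix a missed set of size $m'\le m$. Then $\Y$ is a standard Gaussian matrix of size $(K-m')\times(L-m')$. The first bound fails with probability $e^{-\Omega(K)}$ \cite[Cor.~5.35]{Ver}. Each $\Pj_{jj}$ is distributed as the squared norm of $L-m'$ coordinates of a uniform unit vector in $\R^{K-m'}$. By chi-square tail bounds, for fixed $\epsilon>0$ it falls below $(1-\epsilon)L/K$ with probability $e^{-\Omega(L)}$. A union bound over $K\nu=e^{o(L)}$ cases proves the claim.

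Put $\beta=s/(900c)$, which tends to infinity. From $\Q_\Gamma^{-1}\succeq\OO\OO^T/\sigma^2$ and \eqref{lev},
\[
\X_\J(9c\Q_\Gamma)^{-1}\X_\J^T\succeq\beta\,\Pj[\J].
\]
The eigenvalues of $\Pj[\J]$ lie in $[0,1]$ and sum to $\sum_{j\in\J}\Pj_{jj}$. For $x\in[0,1]$ we have $\log\max(1,\beta x)\ge(x-1/\beta)\log\beta$. This is trivial for $x\le1/\beta$, and follows from concavity on $[1/\beta,1]$. Since $1/\beta=o(L/K)$,
\[
C(\Gamma,9c\Q_\Gamma)\ge\left(\min_j\Pj_{jj}-\frac1\beta\right)\log\beta\ge(1-o(1))\frac LK\log s.
\]
By \eqref{rup} this exceeds $r$. Theorem~\ref{main}, applied conditionally on $(\X,\W)$, and \eqref{Q} give the result.

2) The assumption $M^\star/K\to\infty$ implies $\log K=o(\log N)$. Take $\J=\T$ and $\T_0=\emptyset$, so that $h=(1-o(1))K\log N$. W.h.p.,
\[
\log\det(\I+\X_\T\X_\T^T/\sigma^2)\le L\log\left(1+\frac{\|\X\|_F^2}{L\sigma^2}\right)=(1+o(1))L\log s.
\]
Thus \eqref{nec} holds with $\eta/2$ in place of $\eta$. Apply Theorem~\ref{conv} conditionally on the row values.

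3) W.h.p.\ every non-zero row has squared norm $(1+o(1))L$. Hence $\rho\to\infty$ and $\rho^2\le s$. It follows that $M\log\rho^2\le(2-2\eta)K\log N$, which gives \eqref{lscond} for large $K$. Apply Proposition~\ref{ls} conditionally on $\X$.
\end{proof}

When $M^\star/K\to\infty$, the term $R+2K$ is negligible and $M^\star$ is a sharp threshold. Below it, participants working from the data cannot cover the support-set. Above it, LDF turns every admissible cover into the support-set itself. When $N$ is polynomial in $K$, we have $M^\star=O(K)$, and part 1) shows that $O(K)$ measurements suffice.

\section{Conclusions}
We showed that fusion can keep the factor-$L$ benefit of multiple measurement vectors for arbitrary participants, in polynomial time, and that ranking the rows of an LS solution cannot. In the regime of Theorem~\ref{avg}, the number of measurements used by LDF is optimal, including its leading constant.

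The results concern the fusion step only. We do not claim that efficient participants can cover the support-set with $M^\star$ measurements. Also, condition \eqref{suff} requires each true row in $\Gamma$ to stand above the noise by a constant factor, which we have not optimized. Weaker signals, and the numerical performance of LDF at moderate sizes, remain to be studied.

\appendices
\section{Proof of Lemma~\ref{true}}\label{apA}
Let $\Pj$ project onto the range of $\A_\cS$. Then $\X_\cS=\V-\A_\cS^\dagger\Pj\Wt$ and $\Res_\cS=(\I-\Pj)\Wt$. In particular, $\Wt$ has rank $L$. For all vectors $\y$ and $\vv$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\y^T\X_\cS\vv|&\le\left(\y^T\V(\Res_\cS^T\Res_\cS)^{-1}\V^T\y\right)^{1/2}\|\Res_\cS\vv\|+\left(\y^T\G^{-1}\y\right)^{1/2}\|\Pj\Wt\vv\|\\
&\le\left(c\,\y^T\HH_\cS\y\right)^{1/2}\|\Wt\vv\|.
\end{align*}
Maximizing over $\vv$ with $\|\Wt\vv\|=1$, we get $\HH_\cS\succeq\X_\cS(c\Wt^T\Wt)^{-1}\X_\cS^T$. Also $\HH_\cS\succeq\I$.

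The ratio in the lemma is the determinant of the Schur complement $\Z$ of $\HH_\cS[\J']$ in $\HH_\cS[\J\cup\J']$. The value $\y^T\Z\y$ is the minimum of the quadratic form of $\HH_\cS[\J\cup\J']$ over all extensions of $\y$ from $\J$ to $\J\cup\J'$. Since $\X_{\J'}=\mathbf 0$, the two bounds above yield
\[
\Z\succeq\X_\J(c\Wt^T\Wt)^{-1}\X_\J^T\qquad\text{and}\qquad\Z\succeq\I.
\]
By Weyl's inequality, each ordered eigenvalue of $\Z$ is at least $1$ and at least the corresponding eigenvalue of $\X_\J(c\Wt^T\Wt)^{-1}\X_\J^T$. Taking the product proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{false}}\label{apB}
Let $\bar\A$ be the projection of $\A_\F$ onto the orthogonal complement of the range of $\A_{\T_1}$. Block inversion gives $(\G^{-1})[\F]=(\bar\A^T\bar\A)^{-1}$. Moreover, $\Res_{\T_1}=\Res_\cS+\bar\A\V_\F$ and $\bar\A^T\Res_\cS=\mathbf 0$, so
\[
\Res_{\T_1}^T\Res_{\T_1}=\Res_\cS^T\Res_\cS+\V_\F^T\bar\A^T\bar\A\V_\F.
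\]
Put $\Z=(\I\vee c^{-1}\G^{-1})[\F]$. Then $c\Z\succeq(\G^{-1})[\F]$, that is, $(c\Z)^{-1}\preceq\bar\A^T\bar\A$. By the matrix determinant lemma,
\[
\det\HH_\cS[\F]=\det\Z\cdot\frac{\det\left(\Res_\cS^T\Res_\cS+\V_\F^T(c\Z)^{-1}\V_\F\right)}{\det(\Res_\cS^T\Res_\cS)}\le\frac{\det\Z}{\Lambda}.
\]
Finally, $\det\Z\le\Delta$, because every Schur complement of a matrix $\succeq\I$ is again $\succeq\I$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{moment}}\label{apC}
Put $\theta=D/2$, $n=|\cS|$ and $f=|\F|$. Let $(x)_u$ be the ratio of Euler's gamma function at $x+u$ to its value at $x$. The digamma function satisfies $\log(z-\frac12)<\psi(z)<\log z$ for $z>\frac12$. Integrating, we get for $x\ge\frac12$ and $u>0$,
\begin{align}\label{gamma}
\max\left\{(u/e)^u,\ (x-\tfrac12)^u\right\}\le(x)_u\le(x+u)^u.
\end{align}
We use three classical facts \cite[Secs.~3.2 and 10.5]{Mui} about a $p\times q$ standard Gaussian matrix $\Y$ with $p\ge q$. In each product the factors are independent.
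\begin{itemize}
\item[(a)] The frame $\Y(\Y^T\Y)^{-1/2}$ is uniform and independent of $\Y^T\Y$, and $\det(\Y^T\Y)\sim\prod_{i=1}^q\chi^2_{p-q+i}$.
\item[(b)] If $\OO$ is a fixed $q\times d$ matrix with orthonormal columns, then $1/\det(\OO^T(\Y^T\Y)^{-1}\OO)\sim\prod_{i=1}^d\chi^2_{p-q+i}$.
\item[(c)] If $\Pj$ is a fixed orthogonal projector of rank $p-L\ge q$, then $\det(\Y^T\Pj\Y)/\det(\Y^T\Y)\sim\prod_{i=1}^q\mathrm{Beta}\left(\frac{p-L-i+1}2,\frac L2\right)$.
\end{itemize}

\emph{The factor $\Lambda$.} Condition on $\A_\T$, which fixes $\Res_{\T_1}$. The matrix $\sqrt M\bar\A$ of Appendix~\ref{apB} is then standard Gaussian in a space of dimension $p=M-|\T_1|$. Let $\Pj$ project onto the orthogonal complement of the range of $\Res_{\T_1}$ in that space. Expanding the Gram determinant of $[\bar\A,\Res_{\T_1}]$ in both orders gives
\[
\Lambda=\det(\bar\A^T\Pj\bar\A)/\det(\bar\A^T\bar\A).
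\]
This depends only on the range of $\bar\A$. In contrast, $\G$ depends only on $\bar\A^T\bar\A$ and on the component of $\A_\F$ in the range of $\A_{\T_1}$. By (a), the law of $\Lambda$ given $(\A_\T,\G)$ is the fixed law in (c). So $\Lambda$ is independent of $\Delta$.

Each beta factor has a first parameter $a$ with $a+L/2\le M/2$ and $a-\theta-\frac12\ge(M-R-L-D)/2=L/2$. Its moment of order $-\theta$ is $(a)_{L/2}/(a-\theta)_{L/2}$, which is at most $(M/L)^{L/2}$ by \eqref{gamma}. Hence
\begin{align}\label{Lam}
\E\Lambda^{-\theta}\le(M/L)^{Lf/2}.
\end{align}

\emph{The factor $\Delta$.} We use a version for frames of the random-direction argument in \cite{SST}. For $1\le d\le n$, let $\pi_d$ be the product of the $d$ largest eigenvalues of $\G^{-1}$, and let $\UU$ hold the corresponding orthonormal eigenvectors. For an independent uniform $n\times d$ frame $\OO$,
\begin{align}\label{frame}
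\det(\OO^T\G^{-1}\OO)\ge\pi_d\det(\UU^T\OO)^2.
\end{align}
Since $(M-n+1)/2-\theta\ge\frac12$, fact (b) and \eqref{gamma} give
\[
\E\det(\OO^T\G^{-1}\OO)^\theta=\prod_{i=1}^d\frac{(M/2)^\theta}{\left(\frac{M-n+i}2-\theta\right)_\theta}\le\left(\frac{eM}D\right)^{\theta d}.
\]
Write $\OO=\Y(\Y^T\Y)^{-1/2}$ with $\Y$ standard Gaussian. Given $\G$, the identity $\det(\UU^T\Y)^2=\det(\UU^T\OO)^2\det(\Y^T\Y)$ has independent factors on its right side. By (a), \eqref{gamma} and $n/2+\theta\le M/2$,
\[
\E\left[\,|\det(\UU^T\OO)|^{2\theta}\,\middle|\,\G\right]=\prod_{i=1}^d\frac{(i/2)_\theta}{\left(\frac{n-d+i}2\right)_\theta}\ge\left(\frac D{eM}\right)^{\theta d}.
\]
Using these two bounds in \eqref{frame}, we get $\E\pi_d^\theta\le(eM/D)^{2\theta d}\le(c/4)^{\theta d}$. Now $\Delta=c^{-d}\pi_d$ for some $d\in\{0,\dots,n\}$, where $\pi_0=1$. Therefore
\[
\E\Delta^\theta\le\sum_{d\ge0}4^{-\theta d}=\sum_{d\ge0}2^{-Dd}\le2.
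\]
Together with \eqref{Lam} and independence, this proves the lemma. \hfill$\blacksquare$

\end{document}
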